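# Optimal Deterministic Rates for Smooth Convex Multiobjective Problems without a Common Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the unconstrained minimization of $m$ convex objectives with $L$-Lipschitz gradients on an infinite-dimensional real Hilbert space, assuming only that some weak Pareto point lies within distance $R$ of the starting point. We determine, up to constant factors, the smallest Pareto stationarity residual that a deterministic method can guarantee after $N$ evaluations of the objectives and their gradients. For one objective the known order is $LRN^{-2}$. We prove that it is $LRN^{-7/6}$ for two objectives and $LRN^{-1}$ for three or more. If the output must lie within distance $\kappa R$ of the starting point, with $\kappa>1$ and $m\ge2$ fixed, the order becomes $LRN^{-2/m}$. As an application, we obtain a method that has this last rate up to logarithms and converges strongly to the nearest weak Pareto point whenever that point is unique.

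## 1. Introduction

Let $H$ be a real Hilbert space. A function on $H$ is called *$L$-smooth* if it is differentiable and its gradient is $L$-Lipschitz. Given convex $L$-smooth functions $h_1,\dots,h_m$, consider the problem

$$\min h_1(x),\quad\dots,\quad\min h_m(x),\qquad x\in H. \tag{1.1}$$

A point $x$ is a *weak Pareto point* if no $z$ satisfies $h_i(z)<h_i(x)$ for all $i$. We write $\Omega$ for the set of these points. For $\lambda$ in the unit simplex $\Delta\subset\mathbb R^m$, put $h_\lambda=\sum_i\lambda_ih_i$. The *Pareto stationarity residual* is

$$G(x)=\min_{\lambda\in\Delta}\|\nabla h_\lambda(x)\|. \tag{1.2}$$

It is the length of the steepest common descent direction of Fliege and Svaiter [1]. The function $G$ is $L$-Lipschitz and vanishes exactly on $\Omega$. In general $\Omega$ is not convex.

Building on the hybrid methods of [2, 3], Shehu [4] treated two objectives that have a common minimizer.

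**Theorem 1.1** (Shehu [4, Theorem 4.3]). *Let $h_1,h_2$ be lower semicontinuous convex functions on a closed convex set $K\subset H$, and suppose that the set $S$ of their common minimizers is nonempty. Let $\alpha_n\in(0,1)$ tend to zero, and let $r_n,s_n>0$ be bounded away from zero. Starting from $x_1=x_0\in K$ and $C_1=K$, put*

$$\begin{gathered}
y_n=\alpha_nx_0+(1-\alpha_n)\operatorname{prox}_{s_nh_2}\operatorname{prox}_{r_nh_1}x_n,\\
C_{n+1}=\{z\in C_n:\|y_n-z\|^2\le\alpha_n\|x_0-z\|^2+(1-\alpha_n)\|x_n-z\|^2\},\\
x_{n+1}=P_{C_{n+1}}x_0 .
\end{gathered} \tag{1.3}$$

*Then $x_n\to P_Sx_0$ in norm.*

The problem is posed in [4] under the sole assumption that it has a solution. The theorem needs $S\ne\emptyset$, which excludes conflicting objectives. We ask what it costs to remove that hypothesis in the smooth unconstrained case. Our only assumption will be that

$$\|x^*-x_0\|\le R\quad\text{for some }x^*\in\Omega. \tag{1.4}$$

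The weights for which $x^*$ minimizes $h_\lambda$ are unknown. For other weights, $h_\lambda$ may be unbounded below.

For $m=1$, the optimal residual after $N$ evaluations has order $LRN^{-2}$; see [5] for the lower bound and [6, 7] for the upper bound. The same rate is available when a common minimizer lies within distance $R$, because it is then enough to minimize $h_1$.

For conflicting objectives, Bonnel, Iusem and Svaiter [8] proved weak convergence of a proximal method under a completeness assumption. Tanabe, Fukuda and Yamashita [9] obtained an $O(N^{-2})$ bound for a merit function. Its constant is a supremum over all Pareto values below the initial one, and (1.4) does not control it. Roy, So and Ma [10] studied stationary points of a preference function on the Pareto set of strongly convex objectives. The work closest to ours is that of Sampaio [11], who derives lower bounds for $G$ by embedding a hard scalar function in a multiobjective problem. Such instances can be solved at the rate for one objective.

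We show that several objectives are strictly harder than one, and we find the exact exponents. For deterministic first-order methods in infinite dimension, the optimal value of $G/(LR)$ under (1.4) has the following order.

| | $m=1$ (known) | $m=2$ | $m\ge3$ |
|---|---|---|---|
| Arbitrary output (Theorem 3.1) | $N^{-2}$ | $N^{-7/6}$ | $N^{-1}$ |
| Output within $\kappa R$ of $x_0$, $\kappa>1$ (Theorem 3.2) | $N^{-2}$ | $N^{-1}$ | $N^{-2/m}$ |

No logarithmic factors are omitted. The constants are absolute in the first row and depend on $m$ and $\kappa$ in the second.

The second row concerns a basic property of hybrid methods such as (1.3): their iterates are never farther from $x_0$ than the solution sought. For one objective, an approximate form of this property costs only a constant factor. For several objectives it changes the exponent.

The $O(N^{-1})$ upper bound follows from known techniques. The main new points are the lower bounds and the $N^{-7/6}$ method, which tests many candidate solutions against one shared budget. In Section 4 we remove the need to know $R$ and prove a strong convergence theorem under the assumption $\Omega\neq\emptyset$.

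## 2. Preliminaries

A *query* at $x$ returns $h_i(x)$ and $\nabla h_i(x)$ for all $i$. An *$N$-query method* knows $m,L,R,x_0$, makes at most $N$ queries, and returns a point. Each query point, and the output, is an arbitrary deterministic function of the preceding answers. Computation on information already obtained is not counted. Define

$$\mathcal E_m(N)=\inf_{\text{methods}}\ \sup_{h_1,\dots,h_m}\frac{G(\text{output})}{LR},$$

where the supremum is over convex $L$-smooth objectives satisfying (1.4). Define $\mathcal E_m^\kappa(N)$ in the same way, allowing only methods whose output always lies within $\kappa R$ of $x_0$.

Our lower bounds also allow *proximal queries*. Such a query returns $\operatorname{prox}_{rh_i}x$ for a chosen point $x$, index $i$ and step $0<r\le1/L$.

Replacing $h_i(x)$ by $h_i(x_0+Rx)/(LR^2)$ shows that these quantities do not depend on $L,R,x_0$. In Sections 2 and 3 we take $L=1$ and $x_0=0$. For the upper bounds we also take $R=1$, and we fix $\lambda^*\in\Delta$ with $\nabla h_{\lambda^*}(x^*)=0$. We write $h=(h_1,\dots,h_m)$ and $\mathbf 1=(1,\dots,1)$. Inequalities between vectors are componentwise.

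We begin with Nesterov's accelerated minimax method [12, Section 2.3], in the form used by Tseng [13]. Let $F=\max_if_i$, where the finitely many $f_i$ are convex and $\Lambda$-smooth on a closed convex subset $Q$ of a Hilbert space. Put $\ell(z;v)=\max_i\{f_i(v)+\langle\nabla f_i(v),z-v\rangle\}$. Starting from $s_0=z_0\in Q$, and with $\theta_k=2/(k+2)$, define

$$\begin{aligned}
v_k&=(1-\theta_k)s_k+\theta_kz_k,\\
z_{k+1}&=\operatorname*{argmin}_{z\in Q}\Big\{\frac{k+1}{\Lambda}\ell(z;v_k)+\|z-z_k\|^2\Big\},\\
s_{k+1}&=(1-\theta_k)s_k+\theta_kz_{k+1}.
\end{aligned} \tag{2.1}$$

**Lemma 2.1.** *For every $w\in Q$ and $k\ge0$,*

$$\frac{k(k+1)}{2\Lambda}\big(F(s_k)-F(w)\big)+\|z_k-w\|^2\le\|z_0-w\|^2. \tag{2.2}$$

*Proof.* Put $A_k=k(k+1)/(2\Lambda)$ and $a_k=A_{k+1}-A_k=(k+1)/\Lambda$. Then $\theta_k=a_k/A_{k+1}$ and $\Lambda A_{k+1}\theta_k^2/2\le1$. The function $\ell(\cdot;v)$ is convex, and $\ell(z;v)\le F(z)\le\ell(z;v)+\frac\Lambda2\|z-v\|^2$. Hence

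$$\begin{aligned}
A_{k+1}F(s_{k+1})&\le A_kF(s_k)+a_k\ell(z_{k+1};v_k)+\|z_{k+1}-z_k\|^2\\
&\le A_kF(s_k)+a_kF(w)+\|z_k-w\|^2-\|z_{k+1}-w\|^2 .
\end{aligned}$$

The second line uses strong convexity of the function minimized in (2.1). Summation gives (2.2). □

The next lemma applies recursive regularization [7, 14] to a maximum of functions.

**Lemma 2.2.** *Let $y\in H$, $\varepsilon>0$ and $\Gamma\ge\varepsilon^2$. There is a procedure using $O(\sqrt\Gamma/\varepsilon)$ queries, with an absolute implied constant, that has the following property. If*

$$\max_i\{h_i(z)-h_i(y)\}\ge-\Gamma\quad\text{whenever }\|z-y\|\le8\Gamma/\varepsilon, \tag{2.3}$$

*then its output $x$ satisfies $G(x)\le\varepsilon$ and $\|x-y\|\le16\Gamma/\varepsilon$.*

*Proof.* Put $D=8\Gamma/\varepsilon$, $\mu=\varepsilon^2/(32\Gamma)$ and $\mu_k=2^{k-1}\mu$. Let $K$ be the first index with $\mu_K\ge1$. Set $y_0=y$ and $F_0=\max_i\{h_i-h_i(y)\}$. For $k=1,\dots,K$, let

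$$F_k=F_{k-1}+\frac{\mu_k}2\|\cdot-y_{k-1}\|^2 .$$

This is a maximum of $5$-smooth, $\mu_k$-strongly convex functions. Let $p_k$ be its minimizer. Let $y_k$ be the last $s$-iterate after $\lceil18/\sqrt{\mu_k}\rceil$ steps of (2.1) for $F_k$, started at $y_{k-1}$. We output $y_K$. The total number of queries is $O(\mu^{-1/2})$.

By (2.2) and strong convexity, $\|y_k-p_k\|\le\frac14\|y_{k-1}-p_k\|$. The inequalities $F_{k+1}(p_{k+1})\le F_{k+1}(p_k)$ and $F_k(p_k)\le F_k(p_{k+1})$ give $\|y_k-p_{k+1}\|\le\|y_k-p_k\|$. Since $\mu D^2/2=\Gamma$, condition (2.3) gives $F_1\ge0=F_1(y)$ on the sphere of radius $D$ about $y$. Thus $\|p_1-y\|\le D$, and by induction

$$\|y_{k-1}-p_k\|\le4^{1-k}D,\qquad\|y_k-p_k\|\le4^{-k}D .$$

Summing along the sequence, we see that both $y_K$ and $p_K$ lie within $\frac53\,4^{1-k}D$ of $y_{k-1}$. The case $k=1$ proves the distance bound.

By optimality of $p_K$, the vector $-\sum_k\mu_k(p_K-y_{k-1})$ is a convex combination of the $\nabla h_i(p_K)$. Hence $G(p_K)\le\frac{10}3\mu D$. Finally $4^{-K}\le\mu/4$, so $G(y_K)\le4\mu D=\varepsilon$. □

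**Lemma 2.3.** *In proving upper bounds, one may assume that*

$$h_i(0)=0,\qquad\|\nabla h_i(0)\|\le1\qquad(1\le i\le m). \tag{2.4}$$

*Removing this assumption multiplies the number of queries and the residual by factors depending only on $m$. It preserves any bound on the norm of the output.*

*Proof.* Query $0$, and let $(b_j)$ be an orthonormal basis of the span of the gradients obtained. The polytope

$$\{\lambda\in\Delta:|\langle\nabla h_\lambda(0),b_j\rangle|\le1\text{ for all }j\}$$

contains $\lambda^*$, because $\|\nabla h_{\lambda^*}(0)\|\le1$. It has at most $2^{3m}$ vertices. For each $m$-tuple $\lambda^1,\dots,\lambda^m$ of vertices, the functions $m^{-1/2}(h_{\lambda^i}-h_{\lambda^i}(0))$ are convex, $1$-smooth and satisfy (2.4). Their residual is at least $m^{-1/2}G$.

By Carathéodory's theorem, $x^*$ is a weak Pareto point for at least one such tuple of functions. Run the given method for every tuple, evaluate $G$ at the outputs, and return the best one. □

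Assume (2.4) and $m\ge2$. On the closed unit ball $B$ we have $-1\le h_i\le3/2$ and $\|\nabla h_i\|\le2$. Define

$$\begin{gathered}
U=\{a\in\mathbb R^m:a\ge h(x)\text{ for some }x\in B\},\\
\Pi=\Big\{q\in[-4m,4m]^m:\sum_iq_i=-m-1\Big\}.
\end{gathered}$$

The set $U$ is convex, and it is closed by weak compactness of $B$. We approximate its boundary by projecting points of $\Pi$ onto it. This device comes from the approximation of convex bodies by Dudley [15] and Bronshtein and Ivanov [16].

**Lemma 2.4.** *Assume (2.4), and let $0<\delta\le1$. For each $q\in\Pi$, one can compute with $O_m(1/\delta)$ queries a point $y(q)\in B$ and a vector $a(q)\ge h(y(q))$ such that*

$$\|a(q)-P_Uq\|\le\delta. \tag{2.5}$$

*Under (1.4), there is $q^*\in\Pi$ such that, whenever $\|q-q^*\|\le\delta$,*

$$\max_i\{h_i(x)-a_i(q)\}\ge-\delta^2\quad\text{for all }x\in H. \tag{2.6}$$

*Proof.* The function $x\mapsto\|(h(x)-q)_+\|^2$ is convex and $O_m(1)$-smooth on $B$. Its minimum over $B$ is $\operatorname{dist}(q,U)^2$. By Lemma 2.1 we can find $y(q)\in B$ at which this minimum is exceeded by at most $\delta^2$. Put $a=a(q)=q+(h(y(q))-q)_+$. Then $a\in U$, and

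$$\|a-P_Uq\|^2\le\|a-q\|^2-\operatorname{dist}(q,U)^2\le\delta^2 .$$

Now let $a^*=h(x^*)$, $r=m+1+\sum_ia_i^*$ and $q^*=a^*-r\lambda^*$. We have $1\le r\le1+5m/2$, so $q^*\in\Pi$. If $\|q-q^*\|\le\delta$, expanding $\|a-q\|^2\le\|a^*-q\|^2+\delta^2$ gives

$$2r\langle\lambda^*,a-a^*\rangle\le\delta^2+2\delta\|a-a^*\|-\|a-a^*\|^2\le2\delta^2 .$$

Since $x^*$ minimizes $h_{\lambda^*}$ over $H$, it follows that $\langle\lambda^*,h(x)-a\rangle\ge-\delta^2$ for every $x$. This implies (2.6). □

All our lower bounds come from one construction. It uses the resisting oracle of Nemirovsky and Yudin [17] and, as in [18], the smoothing of a maximum by infimal convolution. The additional feature is a separate chain of hidden directions at each point of a grid.

Let $H$ be infinite-dimensional. Identify $\mathbb R^p$ with a subspace of $H$, and let $t(x)$ be the orthogonal projection of $x$ onto it. Fix positive integers $M,n,N$, a number $\sigma\in(0,1]$, and a number $d$ with $d=0$ or $d\ge1/M$. Put

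$$\gamma=3\sigma^2,\qquad\beta=\frac d{\sqrt{3N}},\qquad\mathcal C=\{1/M,2/M,\dots,1\}^p .$$

A player submits pairs $(x_k,\rho_k)\in H\times[1,2]$ for $k=1,\dots,N$. After each submission the player must be told $\operatorname{prox}_{\rho_k\Phi}x_k$ and the value of $\Phi$ at that point. We build the convex function $\Phi$ during the game.

Each *center* $c\in\mathcal C$ carries a list of affine functions and can be *served* at most $n$ times. If it has been served at steps $j_1<\dots<j_l$, its list consists of

$$\sigma\langle u_{j_i},x\rangle-(i-1)\gamma\quad(1\le i\le l)\qquad\text{and the constant }-l\gamma. \tag{2.7}$$

Initially $l=0$. The center is *open* while $l<n$ and *closed* when $l=n$. In version A, the constant is deleted when the center closes. In version B, it is kept.

At step $k$, choose orthonormal vectors $u_k,e_k$ orthogonal to $\mathbb R^p$, to $x_1,\dots,x_k$, and to all earlier $u_j,e_j$. Define

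$$\begin{aligned}
\chi_k(x)&=\max_{j\le k}\{\beta\langle e_j,x\rangle-3\beta^2(j-1)\},\\
g_{c,k}(x)&=\langle c,x\rangle-\tfrac12\|c\|^2+\big(d\|t(x)-c\|-d^2+\chi_k(x)\big)_+ .
\end{aligned} \tag{2.8}$$

A *term* of $c$ is the sum of $g_{c,k}$ and a member of its list. Terms are continuous and convex. Let $\Psi_k$ be the maximum of all terms after $\sigma\langle u_k,x\rangle$ has been temporarily added to the constant of every open center. Answer with

$$\hat x_k=\operatorname{prox}_{\rho_k\Psi_k}x_k\quad\text{and}\quad\Psi_k(\hat x_k).$$

For an open center served $l$ times before this step, put $b_k(c)=g_{c,k}(\hat x_k)-l\gamma$. Serve exactly those open centers for which

$$b_k(c)\ge\Psi_k(\hat x_k). \tag{2.9}$$

After step $N$, let $\Phi$ be the maximum of all terms formed from $g_{c,N}$ and the final lists. Its Moreau envelope $f(x)=\min_z\{\Phi(z)+\frac12\|z-x\|^2\}$ is convex and $1$-smooth.

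Every subgradient of $\Psi_k$ lies in the span of $\mathbb R^p$ and the $u_j,e_j$ with $j\le k$. Its $u_j$-coordinates lie in $[0,\sigma]$ and its $e_j$-coordinates in $[0,\beta]$. Since $(x_k-\hat x_k)/\rho_k$ is such a subgradient, all later $u_j,e_j$ are orthogonal to $\hat x_k$, and

$$-2\sigma\le\langle u_k,\hat x_k\rangle\le0,\qquad\chi_k(\hat x_k)\ge-(3k-1)\beta^2\ge-d^2. \tag{2.10}$$

In particular, every center that is open at the start of step $k$ satisfies

$$b_k(c)\le\Psi_k(\hat x_k)+2\sigma^2. \tag{2.11}$$

**Lemma 2.5.** *The following hold in both versions.*

(i) *For each $k$, $\Phi=\Psi_k$ near $\hat x_k$. Hence all the answers are correct for $\Phi$.*

(ii) *Suppose that $c^*$ is open at the end and has been served $l$ times, where $l\gamma\le1/(2M^2)$. Then $\nabla f(x^*)=c^*$ at some point with $\|x^*\|\le2\sqrt p+3\sigma l^{3/2}$.*

*Proof.* (i) If $\beta>0$, the entries of $\chi_N$ with $j>k$ have value at most $-3k\beta^2<\chi_k(\hat x_k)$ at $\hat x_k$. So $\chi_N=\chi_k$ near $\hat x_k$. This is trivially true if $\beta=0$. It remains to show that a term occurring in only one of $\Phi$ and $\Psi_k$ has value less than $\Psi_k(\hat x_k)$ at $\hat x_k$.

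Any such term belongs to a center $c$ that was open at the start of step $k$. If $c$ was not served at that step, the value is at most $b_k(c)<\Psi_k(\hat x_k)$. If it was served, the value is at most $b_k(c)-\gamma$, which is less than $\Psi_k(\hat x_k)$ by (2.11).

(ii) Let $j_1,\dots,j_l$ be the steps at which $c^*$ was served, and put $z^*=c^*-3\sigma l\sum_iu_{j_i}$. Then $\chi_N(z^*)=0$, and every term of $c^*$ is at most $\frac12\|c^*\|^2-l\gamma$ at $z^*$. For another center $c$, with $r=\|c-c^*\|\ge1/M$, we have

$$g_{c,N}(z^*)-\tfrac12\|c^*\|^2=-\tfrac12\min\{r^2,(r-d)^2+d^2\}\le-\frac1{2M^2}\le-l\gamma,$$

and all members of its list are nonpositive at $z^*$. Thus the affine minorant $\langle c^*,\cdot\rangle-\frac12\|c^*\|^2-l\gamma$ of $\Phi$ is exact at $z^*$. Therefore $c^*\in\partial\Phi(z^*)$, and we may take $x^*=z^*+c^*$. □

To obtain a multiobjective problem, choose a simplex in $\mathbb R^p$ with vertices $v_1,\dots,v_{p+1}$ whose interior contains $[0,1]^p$. Set

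$$h_i=f-\langle v_i,\cdot\rangle\qquad(1\le i\le p+1). \tag{2.12}$$

The point $x^*$ of Lemma 2.5 then belongs to $\Omega$.

A query at $x$ can be answered by submitting $(x,1)$. A proximal query can be answered by submitting $(x',1+r)$ with $x'=x+rv_i$, because

$$\operatorname{prox}_{rh_i}x=\operatorname{prox}_{rf}x'=\frac{x'+r\operatorname{prox}_{(1+r)\Phi}x'}{1+r}.$$

Given a method with $N-1$ queries, we submit its output as $x_N$, with $\rho_N=1$. Then

$$G(x_N)\ge\|\xi-t(\xi)\|,\qquad\text{where }\xi=\nabla f(x_N)\in\partial\Psi_N(\hat x_N). \tag{2.13}$$

The vector $\xi$ is a convex combination of subgradients of the terms of $\Psi_N$ that are active at $\hat x_N$.

## 3. Main Results

**Theorem 3.1.** *Let $H$ be infinite-dimensional. There are absolute constants $c_0,C_0>0$ such that, for all $N\ge1$,*

$$c_0N^{-7/6}\le\mathcal E_2(N)\le C_0N^{-7/6}, \tag{3.1}$$

$$c_0N^{-1}\le\mathcal E_m(N)\le C_0N^{-1}\qquad(m\ge3). \tag{3.2}$$

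*The upper bounds hold in every real Hilbert space. The lower bounds remain valid if proximal queries with steps at most $1/L$ are allowed.*

*Proof.* Since $G(0)\le1$ when $R=1$, it suffices to prove the upper bounds for large $N$.

*Step 1. The upper bound in (3.2).* For every $z$,

$$\max_i\{h_i(z)-h_i(0)\}\ge h_{\lambda^*}(x^*)-h_{\lambda^*}(0)\ge-\tfrac12 .$$

Lemma 2.2 with $y=0$ and $\Gamma=1/2$ gives $G\le\varepsilon$ after $O(1/\varepsilon)$ queries.

*Step 2. Candidates for two objectives.* Assume (2.4). For an integer $n\ge1$, we shall reach residual $n^{-7}$ with $O(n^6)$ queries. Put

$$\delta=n^{-3},\qquad\tau=n^{-4},\qquad\Gamma=5n^{-2},\qquad\varepsilon=n^{-7}.$$

The set $\Pi$ is a segment of length $13\sqrt2<19$. Divide it into $19n$ equal *blocks*, and divide each block into $n^2$ equal parts. We call the division points, including the endpoints, *nodes*. Each block has length at most $1/n$ and contains $n^2+1$ nodes. Compute $y(q)$ and $a(q)$ at every node by Lemma 2.4. This takes $O(n^6)$ queries.

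Let $q$ be a node of the block with endpoints $q^-,q^+$. We claim that some $\theta\in[0,1]$ satisfies

$$(1-\theta)a(q^-)+\theta a(q^+)\le a(q)+3n^{-2}\mathbf 1. \tag{3.3}$$

Write $\bar a=P_Uq$, $\bar a^\pm=P_Uq^\pm$ and $\nu=\bar a-q$. The definitions of $U$ and $\Pi$ give $\nu_1+\nu_2\ge1$. Since $\langle\bar a^\pm-q^\pm,\bar a-\bar a^\pm\rangle\ge0$,

$$\langle\nu,\bar a^\pm-\bar a\rangle\le\langle q^\pm-q,\bar a^\pm-\bar a\rangle-\|\bar a^\pm-\bar a\|^2\le\frac1{4n^2}. \tag{3.4}$$

The projection $P_U$ is monotone, and $\Pi$ is parallel to $(1,-1)$. Hence the difference of the two coordinates of $P_Uq$ varies monotonically along $\Pi$. We can therefore choose $\theta\in[0,1]$ so that $(1-\theta)\bar a^-+\theta\bar a^+-\bar a=\zeta\mathbf 1$ for some $\zeta\in\mathbb R$. By (3.4), $\zeta\le1/(4n^2)$. Now (2.5) gives (3.3).

The method knows all the vectors in (3.3), so it can select such a number $\theta_q$ without further queries.

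*Step 3. Testing a block.* For each node $q$ of the block, define on $H\times H$

$$F_q(w^-,w^+)=\max_{i=1,2}\Big\{h_i\Big((1-\tau)y(q)+\tau\big[(1-\theta_q)w^-+\theta_qw^+\big]\Big)-a_i(q)\Big\}.$$

This is a maximum of convex $\tau^2$-smooth functions.

Set $w=(0,0)$ and take the nodes in order. At node $q$, run (2.1) for $F_q$ from $z_0=w$, with $\Lambda=\tau^2$. Stop at the first index $k_q\ge1$ with $F_q(s_{k_q})<-\delta^2$. Then replace $w$ by $z_{k_q-1}$ and move to the next node.

The block *passes* if all its nodes are completed within $120n^5$ iterations in total. Otherwise we stop at that limit and say that it *fails*. Each iteration needs at most two queries, so testing all blocks takes $O(n^6)$ queries.

We claim that if a block fails, then (2.3) holds at $y(q^-)$ or at $y(q^+)$. Suppose that it holds at neither. Then there are points $w_*^\pm$ with

$$\|w_*^\pm\|\le1+8\Gamma/\varepsilon\le41n^5,\qquad h(w_*^\pm)\le a(q^\pm)-5n^{-2}\mathbf 1 .$$

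By convexity and (3.3), the single point $w_*=(w_*^-,w_*^+)$ satisfies

$$F_q(w_*)\le-2\tau n^{-2}=-2\delta^2$$

for every node of the block. For $1\le k<k_q$ we therefore have $F_q(s_k)-F_q(w_*)\ge\delta^2$. Since $\delta^2/\tau^2=n^2$, Lemma 2.1 gives

$$\|z_k-w_*\|^2\le\|z_0-w_*\|^2-\tfrac12n^2k^2\qquad(0\le k<k_q). \tag{3.5}$$

In particular, every $k_q$ is finite. As in the relaxation method for inequalities [19], the decreases in squared distance telescope over the nodes. This gives

$$\sum_q(k_q-1)^2\le2n^{-2}\|w_*\|^2\le(82n^4)^2 .$$

By the Cauchy–Schwarz inequality,

$$\sum_qk_q\le n^2+1+82n^4\sqrt{n^2+1}\le120n^5 .$$

So the block passes, and the claim follows.

*Step 4. The upper bound in (3.1).* Some node $q$ lies within $\delta$ of $q^*$. By (2.6), $F_q\ge-\delta^2$ everywhere, so a block containing this node fails.

Take any one failed block and run the procedure of Lemma 2.2 from both $y(q^-)$ and $y(q^+)$. This costs $O(\sqrt\Gamma/\varepsilon)=O(n^6)$ queries. By Step 3, the better of the two outputs has residual at most $n^{-7}$. (If no block fails, then (1.4) is false, and the method returns $0$.) Together with Lemma 2.3, this proves the upper bound.

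*Step 5. The lower bound in (3.1).* Use version A of the construction against a method with $N-1$ queries and $R=4$. Take

$$p=1,\qquad n=M=\lceil\sqrt{7N}\rceil,\qquad\sigma^2=\frac1{6M^3},\qquad d=M^{-1/3}.$$

Thus $n\gamma=1/(2M^2)$.

We first show that at most six centers are served at each step. If $c$ and $c'$ are both served at step $k$, then (2.9) and (2.11) give

$$|g_{c,k}(\hat x_k)-g_{c',k}(\hat x_k)|\le(n-1)\gamma+2\sigma^2<\frac1{2M^2}. \tag{3.6}$$

As a function of $c$, the number $g_{c,k}(\hat x_k)$ is the maximum of three parabolas of the form $\text{const}-\frac12(c-s)^2$, with $s=t(\hat x_k)$ or $s=t(\hat x_k)\pm d$. At distinct grid points on the same side of $s$, the values of such a parabola differ by at least $1/(2M^2)$. By (3.6), each side of each parabola attains the maximum for at most one served center. This gives the bound six.

Since $6N<Mn$, some center remains open. Lemma 2.5 gives $x^*\in\Omega$ with $\|x^*\|\le2+3/\sqrt6<4$. So the problem (2.12) satisfies (1.4).

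It remains to estimate $\xi$ in (2.13). In version A, every term of $\Psi_N$ contains exactly one of the vectors $u_j$. Call a term *far* if its center satisfies $|c-t(\hat x_N)|>2d$. For such a term, (2.10) shows that the expression inside the positive part in (2.8) is strictly positive at $\hat x_N$. Hence the $e_j$-coordinates of each of its subgradients there sum to $\beta$. Recall that all $u_j$- and $e_j$-coordinates of subgradients of terms are nonnegative.

If the far terms have total weight at least $1/2$ in $\xi$, then

$$G(x_N)\ge\frac\beta{2\sqrt N}=\frac d{2\sqrt3\,N}\ge2M^{-7/3}.$$

Otherwise the remaining terms have weight at least $1/2$. They involve at most $n(4dM+1)\le5dM^2$ of the vectors $u_j$, so

$$G(x_N)\ge\frac\sigma{2M\sqrt{5d}}=\frac{M^{-7/3}}{2\sqrt{30}} .$$

Since $M\le4\sqrt N$, the lower bound in (3.1) follows.

*Step 6. The lower bound in (3.2).* Objectives may be repeated, so it suffices to take $m=3$. Use version A with

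$$R=4,\qquad p=2,\qquad n=1,\qquad d=0,\qquad\sigma^2=\frac1{16N}.$$

Let $r_k$ be the distance from $t(\hat x_k)$ to the nearest open center. By (2.9) and (2.11), the centers served at step $k$ lie in the annulus

$$r_k^2\le\|c-t(\hat x_k)\|^2\le r_k^2+4\sigma^2 .$$

Its area is $4\pi\sigma^2=\pi/(4N)$, whatever its radius. Each of its boundary circles meets $O(M)$ of the grid squares in $[0,1]^2$, uniformly in the center and radius. The fraction of centers served at one step is therefore at most $\pi/(4N)+O(1/M)$. We fix $M$ so large that this is less than $1/N$.

Some center is then never served, and Lemma 2.5 gives $x^*\in\Omega$ with $\|x^*\|\le2\sqrt2<4$. The $u_j$-coordinates of $\xi$ sum to $\sigma$. Hence $G(x_N)\ge\sigma/\sqrt N=1/(4N)$. □

**Theorem 3.2.** *Let $m\ge2$ and $N\ge1$.*

(i) *In every real Hilbert space, $\mathcal E_m^{1+\eta}(N)\le C_m\eta^{-2}N^{-2/m}$ for $0<\eta\le1$, where $C_m$ depends only on $m$.*

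(ii) *If $H$ is infinite-dimensional and $\kappa\ge1$, then $\mathcal E_m^\kappa(N)\ge c_{m,\kappa}N^{-2/m}$ for some $c_{m,\kappa}>0$. This remains valid if proximal queries with steps at most $1/L$ are allowed.*

*Proof.* (i) Assume (2.4), and let $\delta\le\eta/16$. Choose a $\delta$-net of $\Pi$ with $O_m(\delta^{1-m})$ points. For each point $q$ of the net, compute $y(q)$ and run the procedure of Lemma 2.2 from it, with $\Gamma=\delta^2$ and $\varepsilon=16\delta^2/\eta$. Among $0$ and the outputs of norm at most $1+\eta$, return one with the smallest residual. This takes $O_m(\delta^{-m})$ queries.

For a net point within $\delta$ of $q^*$, inequality (2.6) implies (2.3), because $a(q)\ge h(y(q))$. The corresponding output has norm at most $1+\eta$ and residual at most $16\delta^2/\eta$.

Choose $\delta=(C_m'/N)^{1/m}$, with $C_m'$ large enough to respect the budget after Lemma 2.3 is applied. If this $\delta$ exceeds $\eta/16$, return $0$ instead; then $G(0)\le1\le256\delta^2/\eta^2$.

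(ii) Use version B with $p=m-1$, $d=0$ and $R=4\sqrt p$. Put $T=\kappa R+1$, fix an integer $A>2T$, and take

$$M=\lceil(2^pN)^{1/m}\rceil,\qquad n=AM,\qquad\sigma^2=\frac1{12nM^2}.$$

Then $n\gamma=1/(4M^2)$ and $\sigma^2n^3=A^2/12$. The functions in (2.8) reduce to $g_c(x)=\langle c,x\rangle-\frac12\|c\|^2$.

Call $c$ *leading* at $x$ if $g_c(x)>\max_{c'}g_{c'}(x)-2n\gamma$. Each coordinate of a leading center is the nearest grid value on one side of the corresponding coordinate of $t(x)$. Thus there are at most $2^p$ leading centers. Closed centers keep their constants, and open centers satisfy (2.11), so

$$\Psi_k(\hat x_k)\ge\max_cg_c(\hat x_k)-n\gamma. \tag{3.7}$$

By (2.9), only leading centers are served. Some center is therefore served at most $2^pN/M^p\le M<n$ times. Lemma 2.5 gives $x^*\in\Omega$ with $\|x^*\|\le2\sqrt p+3\sigma M^{3/2}\le R$.

The output satisfies $\|x_N\|\le\kappa R$, and $\|\xi-t(\xi)\|\le\sigma\le1$. Hence

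$$\sum_j\langle u_j,\hat x_N\rangle^2\le T^2<A^2/4. \tag{3.8}$$

Suppose that the term formed from the constant of a closed center were active at $\hat x_N$. By (2.7), we would have $\langle u_{j_i},\hat x_N\rangle\le-3\sigma(n-i+1)$ for $1\le i\le n$. The sum in (3.8) would then be at least $3\sigma^2n^3=A^2/4$, a contradiction. So every active term contains some $u_j$.

If such a term belongs to a center that is not leading, (3.7) gives $\sigma\langle u_j,\hat x_N\rangle\ge n\gamma$. By (3.8), this happens for at most $T^2/(9\sigma^2n^2)\le n$ indices $j$. The leading centers involve at most $2^pn$ further indices. Since the $u_j$-coordinates of $\xi$ sum to $\sigma$,

$$G(x_N)\ge\frac\sigma{\sqrt{(2^p+1)n}}=\frac1{A\sqrt{12(2^p+1)}\,M^2}.$$

This proves (ii). □

**Corollary 3.3.** *Let $H$ be infinite-dimensional and $m\ge2$. No family of deterministic methods attains the order in Theorem 3.1 while keeping its outputs within a fixed multiple of $R$ from $x_0$.*

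*Proof.* We have $2/m<7/6$ for $m=2$, and $2/m<1$ for $m\ge3$. □

**Remark 3.4.** In the hard problems (2.12), the objectives differ only by linear functions. The point $x^*$ minimizes a combination with strictly positive weights, so it is Pareto optimal in the usual sense as well as the weak one. The objectives can also be made coercive. To do so, replace $\Phi$ by $\max\{\Phi,\|\cdot\|^2-b\}$, with $b$ so large that nothing changes near $\hat x_1,\dots,\hat x_N$ and $z^*$.

## 4. Applications

In this section $H$ is any real Hilbert space, and the objectives are convex and $L$-smooth with $L$ known. We assume that $\Omega\ne\emptyset$ and put $\rho=\operatorname{dist}(x_0,\Omega)$. The methods are given no bound on $\rho$.

**Theorem 4.1.** *For every $\varepsilon>0$, a point with $G\le\varepsilon$ can be found deterministically with $O(1+(L\rho/\varepsilon)^{6/7})$ queries if $m=2$, and with $O(1+L\rho/\varepsilon)$ queries if $m\ge3$.*

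*Proof.* Let $\alpha=6/7$ if $m=2$, and $\alpha=1$ otherwise. For $j=0,1,\dots$, run the method of Theorem 3.1 with $R=2^j\varepsilon/L$ and $N=\lceil(C_02^j)^\alpha\rceil$. Evaluate $G$ at the output with one more query, and stop if $G\le\varepsilon$. This happens at the latest when $R>\rho$. Summing the geometrically increasing costs gives the result. □

We finally prove a counterpart of Theorem 1.1 for smooth conflicting objectives. Let $P_\Omega x_0$ denote the set of points of $\Omega$ at distance $\rho$ from $x_0$.

At stage $n\ge1$, run the method of Theorem 3.2(i) with $\eta=1/n$ and $N=2^n$, once for each radius $R=j/n$, $1\le j\le n^2$. Among the outputs that satisfy

$$G(x)\le C_mLn^32^{-2n/m}, \tag{4.1}$$

let $x_n$ be one nearest to $x_0$. If there is none, put $x_n=x_0$. The first $n$ stages use at most $N_n=n^22^{n+2}$ queries.

**Theorem 4.2.** *Let $m\ge2$ and $\Omega\ne\emptyset$. Then $P_\Omega x_0$ is nonempty, and every subsequence of $\{x_n\}$ has a further subsequence that converges strongly to a point of $P_\Omega x_0$. If the nearest weak Pareto point is unique, the whole sequence converges strongly to it. Moreover, for $n>\rho$,*

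$$G(x_n)=O_m\big(LN_n^{-2/m}\log^5N_n\big).$$

*Proof.* For $n>\rho$, one of the radii lies in $(\rho,\rho+1/n]$. By Theorem 3.2(i), the output for that radius satisfies (4.1). Hence so does $x_n$, which gives the stated rate. We also obtain

$$\|x_n-x_0\|\le(1+1/n)(\rho+1/n). \tag{4.2}$$

Choose $\lambda_n\in\Delta$ attaining $G(x_n)$. From any subsequence we can extract one along which $x_n\rightharpoonup z$ and $\lambda_n\to\lambda$. The gradients are bounded on bounded sets, so $\nabla h_\lambda(x_n)\to0$ along it. For every $w\in H$,

$$h_\lambda(w)\ge h_\lambda(x_n)+\langle\nabla h_\lambda(x_n),w-x_n\rangle .$$

Weak lower semicontinuity gives $h_\lambda(w)\ge h_\lambda(z)$. Thus $z\in\Omega$, and by (4.2),

$$\rho\le\|z-x_0\|\le\liminf\|x_n-x_0\|\le\limsup\|x_n-x_0\|\le\rho .$$

So $z\in P_\Omega x_0$. Weak convergence together with convergence of these norms gives $x_n\to z$ along the subsequence. □

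**Remark 4.3.** The lower bounds concern deterministic methods and the worst case for each fixed budget. They do not cover randomized methods or arbitrarily long proximal steps. Unlike Theorem 1.1, our upper bounds require smooth objectives and no constraint set.

## References

[1] J. Fliege and B. F. Svaiter, "Steepest descent methods for multicriteria optimization," *Mathematical Methods of Operations Research*, vol. 51, pp. 479–494, 2000.

[2] C. Martinez-Yanes and H.-K. Xu, "Strong convergence of the CQ method for fixed point iteration processes," *Nonlinear Analysis*, vol. 64, pp. 2400–2411, 2006.

[3] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, pp. 276–286, 2008.

[4] Y. Shehu, "Strong convergence theorems for family of nonexpansive mappings and system of generalized mixed equilibrium problems and variational inequality problems," *International Journal of Mathematics and Mathematical Sciences*, vol. 2011, Article ID 734082, 2011.

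[5] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity*, vol. 8, pp. 153–175, 1992.

[6] D. Kim and J. A. Fessler, "Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions," *Journal of Optimization Theory and Applications*, vol. 188, pp. 192–219, 2021.

[7] G. Lan, Y. Ouyang, and Z. Zhang, "Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization," arXiv:2310.12139, 2023.

[8] H. Bonnel, A. N. Iusem, and B. F. Svaiter, "Proximal methods in vector optimization," *SIAM Journal on Optimization*, vol. 15, pp. 953–970, 2005.

[9] H. Tanabe, E. H. Fukuda, and N. Yamashita, "An accelerated proximal gradient method for multiobjective optimization," arXiv:2202.10994, 2022.

[10] A. Roy, G. So, and Y.-A. Ma, "Optimization on Pareto sets: on a theory of multi-objective optimization," arXiv:2308.02145, 2023.

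[11] P. R. Sampaio, "Complexity bounds for smooth multiobjective optimization," arXiv:2509.13550, 2025.

[12] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[13] P. Tseng, "On accelerated proximal gradient methods for convex-concave optimization," manuscript, 2008.

[14] Z. Allen-Zhu, "How to make the gradients small stochastically: even faster convex and nonconvex SGD," *Advances in Neural Information Processing Systems*, vol. 31, 2018.

[15] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, pp. 227–236, 1974.

[16] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Mathematical Journal*, vol. 16, pp. 852–853, 1975.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

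[18] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *Journal of Complexity*, vol. 31, pp. 1–14, 2015.

[19] T. S. Motzkin and I. J. Schoenberg, "The relaxation method for linear inequalities," *Canadian Journal of Mathematics*, vol. 6, pp. 393–404, 1954.
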